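# Detecting Connected Anomalies Without Loss of Signal: Polynomial and Quasi-Polynomial Tests Whenever Exponentially Small Error Is Possible

Claude

*Autonomous unpublished manuscript*

A basic question in network monitoring is whether some connected set of $k$ nodes behaves differently from the rest of an $n$-node graph. Graph scan statistics answer it by solving an NP-hard problem, for which color coding takes time exponential in $k$. We ask how much detection power actually requires this time. Our setting is an arbitrary undirected graph with independent observations, drawn from one fixed known distribution at normal nodes and another at anomalous nodes. The size $k$ is known and exceeds a constant.

We prove that if any test, however slow, has error at most $e^{-\epsilon k}$ for a fixed $\epsilon>0$, then an explicit test has error at most $1/k$ at the same signal strength. It runs in polynomial time when $k\ge n^{\epsilon}$ and in quasi-polynomial time for all $k$. The result covers Bernoulli, Gaussian and Poisson observations. For finite alphabets, we also give a test that runs in polynomial time for all $k$. It succeeds whenever the anomaly's expected score exceeds the expected null value of the exact scan statistic by $\epsilon k$.

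Additional Key Words and Phrases: Scan statistics, anomalous subgraph detection, statistical–computational gaps, color coding

## 1 INTRODUCTION

An outbreak spreading through adjacent counties, or a contaminant moving through a water system, leaves weak evidence at many neighboring locations. Scan statistics pool this evidence by maximizing a score over connected subgraphs. Cadena et al. (2019) proved that this maximization is NP-hard for the Berk–Jones statistic, and they solved it for subgraphs of size $k$ in time $2^{O(k)}n^{O(1)}$. They also observed experimentally that a small "effective solution size" suffices even when the anomaly is large.

The purpose of the optimization is detection, so the underlying question is whether an efficient method must give up detection power. For some families of subgraphs, this appears unavoidable. A clique on $N^{0.4}$ vertices planted in a random $N$-vertex graph can be detected with error exponentially small in its number of edges, yet no polynomial-time test is believed to detect it. Constant-factor approximations to the score do not resolve the question for connected subgraphs. If noise alone produces subgraphs in which 60% of the nodes are significant, a 2-approximation may miss an anomaly in which every node is significant.

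We show that connectivity behaves differently from cliques. For a fixed observation model, exponentially strong evidence for a connected anomaly can always be found by examining sets of polylogarithmic size.

### 1.1 Contributions

Normal nodes follow a fixed distribution $P$, and anomalous nodes follow a fixed distribution $Q$. The risk of a test is its false alarm probability plus its worst-case miss probability over connected $k$-sets. Both results hold on every undirected graph, for fixed $\epsilon>0$ and $k$ above a constant.

(1) *A test that succeeds whenever exponentially small risk is possible* (Theorem 5.6, the main result). If some test has risk at most $e^{-\epsilon k}$, then BundleTest has risk at most $1/k$ for the same $P$ and $Q$. It runs in time $n^{O(1)}$ if $k\ge n^\epsilon$, using likelihood ratios of sets with $O(\log n)$ nodes. For all $k$, it runs in time $\exp((\log n)^{O(1)})$. We need only that both $\chi^2$ divergences between $P$ and $Q$ are finite.

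(2) *A polynomial-time test at the threshold of the exact scan* (Theorem 4.4). Take any additive score on a finite alphabet, such as the number of significant nodes. PackScan has risk at most $1/k$ whenever the anomaly's expected score exceeds the expected null maximum by $\epsilon k$. It runs in polynomial time for all $k$.

These are results about detection. The tests do not compute the scan statistic or recover the anomaly, and their exponents are too large for practical use. We do not treat instances in which the optimal risk vanishes more slowly than exponentially.

## 2 RELATED WORK

Table 1 compares the guarantees closest to ours.

**Table 1. Guarantees for Detecting Connected Anomalies**

| Method | Graphs analyzed | Time | Guarantee |
|---|---|---|---|
| Color coding (Cadena et al. 2019) | All | $2^{O(k)}n^{O(1)}$ | Computes the scan |
| Semidefinite relaxation (Qian and Saligrama 2014) | Lattices | Polynomial | Minimax signal up to logarithmic factors |
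| PackScan (fixed $P,Q$) | All | Polynomial | Succeeds $\epsilon$ above the scan threshold |
| BundleTest (fixed $P,Q$) | All | Polynomial if $k\ge n^\epsilon$, otherwise quasi-polynomial | Succeeds if any test has risk $e^{-\epsilon k}$ |

### 2.1 Statistical Limits

Arias-Castro et al. (2008) studied anomalous paths in lattices and trees. Addario-Berry et al. (2010) treated general set families and bounded the risk of the scan through its expected null value. Arias-Castro et al. (2011) studied clusters in networks and asked which rates are achievable under computational constraints. Computational gaps are known, conditionally, for submatrices (Ma and Wu 2015) and several edge patterns in complete graphs (Choi et al. 2026). The latter work also shows that some other patterns have no gap at polynomial order.

### 2.2 Efficient Tests

Arias-Castro and Grimmett (2013) analyzed percolation-based tests on lattices. Sharpnack et al. (2013) relaxed the scan over sets with a small cut. Wang et al. (2022) calibrated non-parametric scans by their expected null value at each size, which they estimated with a greedy heuristic. That value is the threshold in Theorem 4.4. We know of no published counterpart of either of our theorems for arbitrary graphs.

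### 2.3 Techniques That We Use

Hopkins and Steurer (2017) used color coding to evaluate statistics of logarithmic size. Our masking step is a form of data fission (Leiner et al. 2025). The training routine is a greedy packing–covering procedure in the spirit of Young (1995), and Lemma 5.5 is the enumeration argument of Fomin and Villanger (2012). Lemma 5.9 uses the maximal-link argument from work on sunflowers (Alweiss et al. 2021). Lemma 5.10 is a counting argument in the style of Kleitman and Winston (1982).

## 3 PRELIMINARIES

Let $G=(V,E)$ be an undirected graph with $n$ nodes. Let $\mathcal C_k$ be the family of $k$-sets that induce connected subgraphs, and assume that it is nonempty. Logarithms are natural.

### 3.1 Observation Model

Under $\mathbb P_S$, the observations $X_v$ are independent, with law $Q$ for $v\in S$ and law $P$ otherwise. The null hypothesis is $\mathbb P_0=\mathbb P_\emptyset$.

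Until the Appendix, $P\ne Q$ are distributions with full support on a finite alphabet. Put $\lambda=Q/P$, and fix $B\ge1$ with $e^{-B}\le\lambda\le e^B$. The likelihood ratio of $\mathbb P_T$ to $\mathbb P_0$ is $\Lambda_T(X)=\prod_{v\in T}\lambda(X_v)$.

Order the alphabet by $\lambda$. Then $Q$ stochastically dominates $P$, so

$$\mathbb P_S(\mathcal A)\ge \mathbb P_T(\mathcal A)\quad\text{for every increasing event }\mathcal A\text{ and all }T\subseteq S. \tag{1}$$

### 3.2 Scan Statistics

Fix a score $\psi$ on the alphabet with values in $[0,1]$. Define

$$\psi(X,T)=\sum_{v\in T}\psi(X_v),\qquad \mu=\mathbb E_Q\psi,\qquad \tau_k=\frac1k\,\mathbb E_0\max_{S\in\mathcal C_k}\psi(X,S).$$

At a fixed size and significance level, the one-sided Berk–Jones and higher criticism statistics are monotone in the number of significant nodes. They therefore correspond to an indicator $\psi$. We call $\tau_k$ the *scan threshold*. If $\mu<\tau_k$, the true anomaly scores less, on average, than the best subgraph in pure noise.

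**Lemma 3.1.** *For $x>0$, $\ \mathbb P_0\big(\max_{S\in\mathcal C_k}\psi(X,S)\ge(\tau_k+x)k\big)\le e^{-x^2k/2}$.*

*Proof.* Let $f$ be the maximum, and let $f_v$ be its minimum over the value of $X_v$. Then $0\le f-f_v\le1$, and $f=f_v$ outside a maximizing set. Hence $\sum_v(f-f_v)^2\le k$. For a function of independent variables, this implies $\mathbb P(f\ge\mathbb Ef+u)\le e^{-u^2/(2k)}$ (Boucheron et al. 2013, Theorem 6.7). □

We use color coding in the following form (Alon et al. 1995; Cadena et al. 2019). Given node weights, a node $v$ and a size $L$, a heaviest connected $L$-set containing $v$ can be found deterministically in time $2^{O(L)}n^{O(1)}$.

### 3.3 Problem Formulation

**Problem 1.** *Given $G$, $k$ and $X$, decide whether to reject the null hypothesis, keeping the following risk small:*

$$\mathbb P_0(\text{reject})+\max_{S\in\mathcal C_k}\mathbb P_S(\text{accept}).$$

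Tests may be randomized. Arithmetic and sampling from the fixed distributions have unit cost. Throughout, $\epsilon\in(0,1)$ is fixed and $k\ge k_0$. The constant $k_0$ and all hidden constants depend only on $P,Q,\psi$ and $\epsilon$.

## 4 ALGORITHM FOR SCAN STATISTICS

The algorithm in this section rests on two ideas, both of which return in Section 5.

### 4.1 First Idea: Holding Out Data

Fix $\gamma\in(0,1)$. *Mask* each node independently with probability $\gamma$. Obtain $Y$ from $X$ by replacing the masked observations with fresh samples from $P$.

Under the null, $Y$ has the same law as $X$. At an anomalous node, $Y_v$ has likelihood ratio $\lambda'=(1-\gamma)\lambda+\gamma\in[e^{-B},e^B]$. We write $\Lambda'_T(Y)=\prod_{v\in T}\lambda'(Y_v)$. Inequality (1) also holds for increasing events of $Y$.

Let $I=\{\lambda>1\}$, and put

$$\xi_v=\mathbf 1\{v\text{ masked}\}\big(\mathbf 1\{X_v\in I\}-P(I)\big),\qquad \beta=\gamma e^{-B}\big(Q(I)-P(I)\big).$$

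We say that Check$(W,x)$ *fires* if $\sum_{v\in W}\xi_v\ge\beta x/2$.

**Lemma 4.1.** *Condition on $Y$, and let $W$ be a set determined by $Y$ with $|W|\le N$. Under the null, Check$(W,x)$ fires with probability at most $e^{-\beta^2x^2/(2N)}$. Under $\mathbb P_S$, if $|W\cap S|\ge x$, it fails to fire with at most the same probability.*

*Proof.* Given $Y$, the $\xi_v$ are independent and lie in an interval of length 1. They have mean zero at normal nodes. An anomalous node is masked with conditional probability $\gamma/\lambda'(Y_v)\ge\gamma e^{-B}$, and in that case $X_v\sim Q$. Its conditional mean is therefore at least $\beta$. Apply Hoeffding's inequality. □

It thus suffices to use $Y$ to find a small set containing many anomalous nodes.

### 4.2 Second Idea: Pieces and Skeletons

An *$s$-piece* of a graph is a set $T$ with $s\le|T|<2s$ such that $T\cup\{v\}$ is connected for some node $v\notin T$. We call $v$ its root.

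**Lemma 4.2.** *Every connected graph has disjoint $s$-pieces covering all but at most $s$ of its nodes.*

*Proof.* Root a spanning tree. While it has more than $s$ nodes, take a deepest node $v$ with at least $s$ proper descendants. Each child subtree of $v$ has at most $s$ nodes. Collect child subtrees until their total size reaches $s$, and remove them as one piece. □

**Lemma 4.3.** *Let $U$ be a connected graph, and let $\ell,r\ge1$ be integers. There is a connected set $A$ with $|A|\le3\ell r$ satisfying one of the following:*

*(i) $A$ contains $r$ nodes whose balls of radius $\ell$ are disjoint;*

*(ii) every node of $U$ is within distance $2\ell$ of $A$.*

*Proof.* Start with one center. While there are fewer than $r$ centers and some node is farther than $2\ell$ from all of them, choose a new center at distance exactly $2\ell+1$ from the current set of centers. Join it to them by a shortest path. Let $A$ consist of the centers and paths. □

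In case (ii), we call $A$ a *skeleton*. Any union of $z$ pieces of $U$ can then be made connected by adding $A$ and at most $3\ell z$ further nodes.

### 4.3 PackScan

Set

$$\gamma=\epsilon/8,\quad \theta=\epsilon/12,\quad M=\lceil100/\epsilon^2\rceil,\quad \ell=\lceil6M\beta^{-2}\theta^{-2}\log n\rceil,\quad s=M\ell.$$

The routine Pack$(\mathcal F,z)$ starts with $W=\emptyset$. It repeatedly selects a set $T\in\mathcal F$ with

$$\psi(Y,T\setminus W)\ge(\mu-\epsilon/3)|T|$$

and adds it to $W$. It stops and *overflows* once the selected sizes sum to at least $z$. If no set qualifies before then, it returns $W$.

For our families, each selection is made by color coding over all allowed sizes and roots. We give weight zero to $W$ and, for pieces, to the root.

---

**ALGORITHM 1:** PackScan$(G,k,X)$

1. If $k<2s/\theta$, reject exactly when $\max_{S\in\mathcal C_k}\psi(X,S)\ge(\mu-\epsilon/2)k$, and stop.
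2. Set $H=G$. Let $\mathcal F_v$ denote the connected $\ell$-sets of the current $H$ that contain $v$. While, for some $v$, Pack$(\mathcal F_v,s)$ overflows on at most a fraction $n^{-3}/2$ of $n^5$ fresh null samples, record $\mathcal F_v$ implicitly and delete $v$ from $H$.
3. Form $Y$. For each deleted $v$, run Pack$(\mathcal F_v,s)$. Reject if it overflows or Check$(W,\theta\ell)$ fires.
4. For each component $U$ of $H$ with at least $k$ nodes, run Pack on the $s$-pieces of $U$ with $z=(1-2\theta)k$. Reject if it overflows or Check$(W,\theta k/2)$ fires.
5. Otherwise, accept.

---

**Theorem 4.4.** *Fix $P,Q$ with full support on a finite alphabet, a score $\psi$ with values in $[0,1]$, and $\epsilon\in(0,1)$. PackScan runs in polynomial time. For every graph and every $k\ge k_0$ with $\mu\ge\tau_k+\epsilon$, its risk is at most $1/k$.*

*Proof.* Color coding is applied only to sets of size $O(\log n)$, which gives the running time. In Step 1, Lemma 3.1 and Hoeffding's inequality bound the risk by $2e^{-\epsilon^2k/8}\le1/k$.

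Assume now that $k\ge2s/\theta$. Our parameters make every error bound from Lemma 4.1, as well as $e^{-\epsilon^2k/8}$, at most $n^{-3}$. By Chernoff bounds, except with probability $e^{-\Omega(n)}$, the null overflow probability is at most $n^{-3}$ at every deleted node and at least $n^{-4}$ at every remaining node. We condition on this.

*False alarms.* Let $\mathcal O$ be the event that some connected $k$-set has $Y$-score at least $(\mu-\epsilon/2)k$. By Lemma 3.1, $\mathbb P_0(\mathcal O)\le e^{-\epsilon^2k/8}$.

Fix a component $U$ from Step 4. Consider sets selected in $U$ by one run of Pack, or by runs on disjoint regions. Suppose that their sizes sum to a value in $[(1-2\theta)k,(1-\theta)k]$ and that at most $\theta k$ added nodes connect their union. The union scores at least

$$(\mu-\epsilon/3)(1-2\theta)k\ge(\mu-\epsilon/2)k.$$

After connecting it and extending it to exactly $k$ nodes, we see that $\mathcal O$ occurs.

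Apply Lemma 4.3 with $r=\lfloor(1-\theta)k/s\rfloor$. Then $rs\ge(1-2\theta)k$ and $|A|\le3k/M\le\theta k/2$. In case (i), the local runs at the $r$ centers use disjoint balls. They all overflow with probability at least $n^{-4r}\ge e^{-4k/M}>e^{-\epsilon^2k/8}$. Their joint overflow implies $\mathcal O$, which is a contradiction.

Hence $A$ is a skeleton. An overflow in Step 4 uses at most $k/s$ pieces, of total size at most $(1-\theta)k$. Connecting them requires at most $|A|+3k/M\le\theta k$ nodes, so this overflow also implies $\mathcal O$. Summing over nodes and components bounds the false alarm probability by $4n^{-2}$.

*Misses.* Fix $S\in\mathcal C_k$. Call $T$ *good* if $\psi(Y,T)\ge(\mu-\epsilon/4)|T|$. A fixed $T\subseteq S$ with $|T|\ge\ell$ fails to be good with probability at most $e^{-\epsilon^2\ell/32}\le n^{-3}$. If Pack returns $W$, every good member $T$ of its family has more than $\theta|T|$ nodes in $W$. Otherwise, $T$ would still qualify for selection.

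If Step 2 deletes a node of $S$, let $v$ be the first such node. Then $\mathcal F_v$ contains a subset of $S$, so Step 3 rejects except with probability $2n^{-3}$.

Otherwise, $S$ lies in one component $U$. Lemma 4.2 covers at least half of $S$ by disjoint pieces, and all of them are good except with probability $n^{-2}$. Step 4 then either overflows or returns $W$ with $|W\cap S|\ge\theta k/2$. By Lemma 4.1, the total risk is $O(n^{-2})\le1/k$. □

## 5 ALGORITHM FOR ARBITRARY EXPONENTIALLY ACCURATE TESTS

Exponentially small risk can be possible below the scan threshold. Take Bernoulli observations with means $\alpha<\mu<1$. Replace each vertex of a long path by a clique of size $w$, and completely join consecutive cliques. For a large constant $w$, we have $\tau_k\ge1-(1-\alpha)^w>\mu$. Yet counting ones in windows of $k$ consecutive cliques has risk $e^{-\Omega(k)}$ once $k/\log n$ is large.

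We now compete with all tests. In this section, assume only that

$$\text{some test has risk at most }e^{-\epsilon k}. \tag{2}$$

We reset the parameters as follows, with $\beta$ defined from the new $\gamma$:

$$\delta=\frac1{10k},\quad \gamma=\frac{\epsilon e^{-B}}2,\quad \eta=\frac{\epsilon}{8B},\quad M=\Big\lceil\frac{100B}\eta\Big\rceil,\quad K=\lceil e^B\rceil M^2,\quad \zeta=\frac1{3M^2},$$

$$\ell=\lceil12\beta^{-2}\zeta^{-3}\log n\rceil,\qquad s=M\ell,\qquad j=\Big\lceil\frac{40\log n}{\log k}\Big\rceil,\qquad t=Mj.$$

The algorithm tries to learn tests from small sets. Whenever learning fails, its weights describe small random anomalies that are hard to detect. We assemble these into a large anomaly that contradicts (2).

### 5.1 Anomalies That Are Hard to Detect

For a distribution $\Pi$ on node sets, define its likelihood ratio and *affinity* by

$$L_\Pi(Y)=\sum_S\Pi(S)\Lambda'_S(Y),\qquad a(\Pi)=\mathbb E_0\min\{1,L_\Pi\}.$$

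The affinity is the smallest sum of false alarm and $\Pi$-averaged miss probabilities among tests based on $Y$. The test $\{L_\Pi\ge1\}$ attains it.

We use two elementary properties. First, adding at most $z$ nodes to each set reduces the affinity by a factor of at most $e^{Bz}$. Second, for independent random sets supported in disjoint regions, the affinity of their union is at least the product of their affinities. This follows from independence and $\min\{1,\prod L_i\}\ge\prod\min\{1,L_i\}$.

**Lemma 5.1.** *Suppose every set in the support of $\Pi$ has at least $k$ nodes and can be made connected by adding at most $\eta k$ nodes. Then $a(\Pi)<e^{-\eta k}$.*

*Proof.* Let $\Pi^+$ be the law of the connected supersets. Choose a connected $k$-subset of each, and let $\Pi^-$ be its law. The test $\{L_{\Pi^-}\ge1\}$ is increasing, so (1) gives $a(\Pi^+)\le a(\Pi^-)$. Since $\lambda'\le e^{\epsilon/2}\lambda$, assumption (2) gives

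$$a(\Pi^-)\le e^{\epsilon k/2}\,\mathbb E_0\min\Big\{1,\sum_S\Pi^-(S)\Lambda_S(X)\Big\}\le e^{-\epsilon k/2}.$$

Therefore $a(\Pi)\le e^{B\eta k-\epsilon k/2}=e^{-3\epsilon k/8}<e^{-\eta k}$. □

**Lemma 5.2.** *A uniformly random $ML$-subset of a set of $KL$ nodes has affinity at least $e^{-2L}$.*

*Proof.* Let $D,D'$ be independent copies of the subset, with law $\Pi$. Comparing sampling with and without replacement (Hoeffding 1963, Theorem 4) gives

$$\mathbb E_0L_\Pi^2\le\mathbb E\,e^{B|D\cap D'|}\le(1+e^BM/K)^{ML}\le e^L.$$

By Jensen's inequality under the mixture law, $a(\Pi)\ge\mathbb E_0[L_\Pi/(1+L_\Pi)]\ge1/(1+\mathbb E_0L_\Pi^2)\ge e^{-2L}$. □

**Lemma 5.3.** *Let $\pi$ be a distribution on sets with at least $L$ nodes, and let $\mathbb P_0(Y\in\mathcal E)\ge e^{-J}$. Suppose that each $y\in\mathcal E$ has a distribution $\rho_y$ satisfying*

$$\rho_y(T)\le e^J\pi(T)\Lambda'_T(y)\ \text{ for all }T,\qquad \sum_v\rho_y(v\in T)^2\le\omega.$$

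*For every integer $q\ge1$, there is a distribution $\Pi$ on unions of $q$ sets from the support of $\pi$, each union having at least $qL-q^2\omega$ nodes, such that*

$$a(\Pi)\ge\tfrac12\exp\big(-(q+1)J-Bq^2\omega\big).$$

*Proof.* Call $(T_1,\dots,T_q)$ *sparse* if $\sum_{i<i'}|T_i\cap T_{i'}|\le q^2\omega$. Under $\rho_y^{\otimes q}$, this sum has mean at most $q^2\omega/2$. Sparse tuples therefore have probability at least $1/2$.

Let $\Pi$ be the law of the union under $\pi^{\otimes q}$, conditioned on sparseness. For a sparse tuple, $\sum_i|T_i|-|\bigcup_iT_i|\le q^2\omega$. This proves the size bound. It also shows that, for $y\in\mathcal E$,

$$L_\Pi(y)\ge e^{-Bq^2\omega}\sum_{\text{sparse}}\ \prod_i\pi(T_i)\Lambda'_{T_i}(y)\ge\tfrac12e^{-Bq^2\omega-qJ}.$$

Integrate over $\mathcal E$. □

### 5.2 Training and Listing

The routine Train receives a budget $Z$ and a list of *candidates*. Each candidate $b$ has a node set $S_b$ with at most $L$ nodes and a nonempty set of *keys*. Given weights $w_b$, a key $\kappa$ is *flagged* at $x$ if

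$$g_\kappa(x):=\sum_{b:\ \kappa\text{ is a key of }b}w_b\Lambda_{S_b}(x)\ge1.$$

A candidate is *hit* if one of its keys is flagged. We describe training on $X$. Training on $Y$ is identical, with $\Lambda'$ in place of $\Lambda$.

---

**ALGORITHM 2:** Train

1. Set all weights to zero, and set $\sigma=\min\{Z,e^{-BL}\}$.
2. Estimate $\mathbb P_{S_b}(b\text{ is not hit})$ within $\delta/2$ for every $b$, by simulation.
3. If all estimates are at most $3\delta/2$, return *success*.
4. Otherwise, add $\sigma$ to the weight of a candidate whose estimate exceeds $3\delta/2$.
5. If $\sum_bw_b\ge Z$, return *failure*. Otherwise, go to Step 2.

---

Training does not use the observed data. It takes at most $Ze^{BL}+2$ iterations. We choose sample sizes so that all estimates, over all calls, are accurate with probability at least $1-\delta$. This needs $O(\delta^{-2})$ samples per estimate, times a logarithmic factor. The lemmas below are conditional on this event.

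**Lemma 5.4.** *(a) On success, every candidate $b$ is hit with probability at least $1-2\delta$ under every $\mathbb P_S$ with $S\supseteq S_b$. The null expectation of the number of flagged keys is at most $Z$ times the largest number of keys of a candidate.*

*(b) On failure, $\sum_bw_b\le2Z$, and there are functions $0\le m_b(x)\le w_b\Lambda_{S_b}(x)$ such that*

$$\sum_{b:\ \kappa\text{ is a key of }b}m_b(x)\le2\ \text{ for all }\kappa,x,\qquad \mathbb E_0\sum_bm_b\ge\delta Z.$$

*Proof.* Being hit is an increasing event, so (1) gives the first claim in (a). The second follows from $\mathbf 1\{g_\kappa\ge1\}\le g_\kappa$ and $\mathbb E_0\Lambda_{S_b}=1$.

For (b), start with $m_b=0$. Whenever $w_b$ is increased, add $\sigma\Lambda_{S_b}(x)$ to $m_b(x)$ at those $x$ where $b$ was not hit just before the increase. This addition has null expectation $\sigma\,\mathbb P_{S_b}(b\text{ is not hit})\ge\sigma\delta$. Each addition is at most 1. The sum belonging to $\kappa$ never exceeds $g_\kappa(x)$, and it grows only when $g_\kappa(x)<1$. It therefore stays at most 2. □

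The next lemma lets us list candidates without a degree bound.

**Lemma 5.5.** *Given a node $v$ and positive integers $L,h$, a procedure List$(v,L,h)$ runs in time $\binom{L+h}{L}(n+L+h)^{O(1)}$ and returns one of the following:*

*(i) all connected sets of at most $L$ nodes containing $v$;*

*(ii) a **rich pair** $(C,N)$, where $C\ni v$ is connected, $|C|\le L$, and $N$ consists of $h$ neighbors of $C$ outside $C$.*

*Proof.* Start with $C=\{v\}$ and $N=\emptyset$. If $|N|=h$, halt with $(C,N)$. Otherwise, list $C$. If $|C|<L$ and $C$ has a neighbor outside $C\cup N$, branch on adding that neighbor to $C$ or to $N$. Unless the search halts with a rich pair, each required set is listed on the branch that agrees with it. A branch has fewer than $L$ inclusions and at most $h$ exclusions, so there are at most $\binom{L+h}{L}$ branches. □

### 5.3 BundleTest

A *bundle* is a collection of $t$ disjoint $s$-pieces, and its node set is their union. It *matches* an ordered tuple $\mathbf u=(u_1,\dots,u_i)$ if these nodes lie in $i$ different pieces of the bundle. Its keys are the $j$-tuples that it matches. We flag tuples because Markov's inequality for a count of single nodes would be too weak for a union bound over components.

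For a set of flagged keys, let $d(\mathbf u)$ count those with prefix $\mathbf u$. Each $\mathbf u$ of length less than $j$ with $d(\mathbf u)>0$ defines a *container*

$$W(\mathbf u)=\{v:\ d(\mathbf u,v)\ge k^{-3/2}d(\mathbf u)\}.$$

Every container has at most $k^{3/2}$ nodes.

---

**ALGORITHM 3:** BundleTest$(G,k,X)$

1. **Small anomalies.** If $k<(\log n)^{100}$, train on $X$ with candidates $\mathcal C_k$, one common key and budget $\delta$. Reject exactly when the key is flagged, and stop.
2. **Peeling.** Set $H=G$. To examine $v$, run List$(v,\ell,K\ell)$ in $H$. If it returns a list, train on $X$ with the listed $\ell$-sets, one common key and budget $\delta/n$. On success, record this test and delete $v$. Repeat until a full pass deletes nothing.
3. **Listing pieces.** For each component $U$ of $H$, set $W_U=\emptyset$. While List$(v,2s,Ks)$, run in the subgraph induced by $(U\setminus W_U)\cup\{v\}$, returns a rich pair $(C,N)$ for some $v\in U$, add $N$ to $W_U$. The final lists give all $s$-pieces of $U$ that avoid $W_U$.
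4. **Training bundles.** For each $U$, train on $Y$ with all bundles of these pieces and budget $Z=6k^j/\delta$.
5. **Testing.** Form $Y$ from the observed $X$. Reject if any of the following occurs, and otherwise accept:
   - (a) a test recorded in Step 2 flags its key;
   - (b) some component has more than $k^{9j/8}$ flagged keys;
   - (c) Check$(W,k^{4/5})$ fires for some set $W_U$ or some container of a component.

---

**Theorem 5.6.** *Fix $\epsilon\in(0,1)$ and mutually absolutely continuous distributions $P\ne Q$ whose likelihood ratio satisfies $\mathbb E_P\lambda^2<\infty$ and $\mathbb E_P\lambda^{-1}<\infty$. There is a randomized algorithm with the following property. For every graph and every $k\ge k_0$ for which some test has risk at most $e^{-\epsilon k}$, the algorithm has risk at most $1/k$.*

*Its running time is $n^{O(\log n/\log k)}$ if $k\ge(\log n)^{100}$, and $n^{O(k)}$ otherwise. In particular, it is polynomial for $k\ge n^\epsilon$ and quasi-polynomial for all $k$.*

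For finite alphabets, the algorithm is BundleTest. The Appendix reduces the general case to this one.

We first prove four lemmas about the case $k\ge(\log n)^{100}$. Here $st=O(\log^2n)=O(k^{1/50})$, so we may assume

$$8st\le k^{1/40}. \tag{3}$$

From now on, $H$ is the graph left by Step 2. The first lemma says that every remaining node supports a faint anomaly whose size is much larger than its radius.

**Lemma 5.7.** *For every $v\in H$, there is a distribution of affinity at least $e^{-3B\ell}$ on connected sets that contain $v$, have at least $s/2$ nodes, and lie within distance $\ell$ of $v$ in $H$.*

*Proof.* If the last examination of $v$ found a rich pair $(C,N)$, take $C$ together with a uniform $M\ell$-subset of $N$. By Lemma 5.2, the affinity is at least $e^{-B\ell-2\ell}\ge e^{-3B\ell}$.

Otherwise, training failed. Take the functions $m_T$ from Lemma 5.4(b), indexed by connected $\ell$-sets containing $v$. We have $\sum_Tw_T\le1$. Define

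$$r_T(y)=\mathbb E_0[m_T(X)\mid Y=y],\qquad r(y)=\sum_Tr_T(y).$$

Since $\mathbb E_0[\Lambda_T(X)\mid Y]=\Lambda'_T(Y)$, we obtain

$$r_T\le w_T\Lambda'_T,\qquad r\le2,\qquad \mathbb E_0r\ge\delta^2/n\ge n^{-4}.$$

When $r(y)>0$, put $\rho_y(T)=r_T(y)/r(y)$ and $W(y)=\{u:\rho_y(u\in T)\ge\zeta\}$. Otherwise, put $W(y)=\emptyset$. In both cases, $|W(y)|\le\ell/\zeta$.

Call $T$ *exposed* at $y$ if $|T\cap W(y)|\ge\zeta\ell$, and let $r^*(y)$ be the sum of $r_T(y)$ over exposed sets. We show that $r^*$ is small. Let $F$ be the event that Check$(W(Y),\zeta\ell)$ fires. The error bound in Lemma 4.1 is $e^{-\beta^2\zeta^3\ell/2}\le n^{-6}$. Using $\sum_Tm_T\le2$ on $F$ and $m_T\le w_T\Lambda_T$ off $F$ gives

$$\mathbb E_0r^*\le2\,\mathbb P_0(F)+\sum_Tw_T\,\mathbb P_T(T\text{ exposed},\,F^c)\le3n^{-6}.$$

The variable $r-r^*/\zeta$ is at most 2, and its mean is at least $3n^{-5}$ for large $n$. Hence $\mathcal E=\{r-r^*/\zeta\ge n^{-5}\}$ has null probability at least $n^{-5}$.

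Let $\pi$ be proportional to $w$. On $\mathcal E$, we have $\rho_y(T)\le n^5\pi(T)\Lambda'_T(y)$, and exposed sets have $\rho_y$-probability at most $\zeta$. Consequently,

$$\sum_u\rho_y(u\in T)^2\le\mathbb E_{\rho_y}|T\cap W(y)|+\zeta\ell\le3\zeta\ell=\ell/M^2.$$

Apply Lemma 5.3 with $q=M$, $L=\ell$ and $J=5\log n$. The unions are connected through $v$ and have at least $(M-1)\ell\ge s/2$ nodes. Since $\ell\ge12M\log n$, their affinity is at least $e^{-\ell-B\ell}\ge e^{-3B\ell}$. □

**Lemma 5.8.** *Every component $U$ of $H$ has a skeleton with at most $\eta k/2$ nodes, and $|W_U|\le k^{3/2}$.*

*Proof.* Apply Lemma 4.3 with $r=\lceil2k/s\rceil\le3k/s$. Then $|A|\le9k/M\le\eta k/2$. In case (i), independently draw the sets from Lemma 5.7 at the $r$ centers. Their union has at least $k$ nodes and is connected after adding $A$. Its affinity is at least $e^{-3B\ell r}\ge e^{-9Bk/M}\ge e^{-\eta k}$. This contradicts Lemma 5.1, so $A$ is a skeleton.

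Suppose Step 3 finds $q=\lceil k/(Ms)\rceil\le2k/(Ms)$ rich pairs $(C_i,N_i)$. The sets $N_i$ are disjoint. Independently choose a uniform $Ms$-subset of each. Their union has at least $k$ nodes, and Lemma 5.2 gives affinity at least $e^{-2sq}\ge e^{-\eta k}$. It is connected after adding $A$, the sets $C_i$ and paths from them to $A$. These additions total at most $\eta k/2+q(2s+2\ell)\le\eta k$ nodes, again contradicting Lemma 5.1.

Therefore $|W_U|\le qKs\le2Kk/M\le k^{3/2}$. □

**Lemma 5.9.** *Every training call in Step 4 succeeds.*

*Proof.* Suppose the call for $U$ fails, and take the functions $m_b(y)$ from Lemma 5.4(b). For a tuple $\mathbf u$ of length at most $j$, let $m(\mathbf u;y)$ be the sum of $m_b(y)$ over bundles matching $\mathbf u$.

Every $j$-tuple has mass at most 2. Every bundle has a key, so the total mass $m(\emptyset;y)$ is at most $2n^j$. Its null expectation is at least $6k^j$. It is therefore at least $3k^j$ with null probability at least $n^{-j}$.

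For each such $y$, choose a longest tuple $\mathbf u$ satisfying $m(\mathbf u;y)\ge3k^{j-|\mathbf u|}$. Its length is less than $j$, and maximality gives

$$m((\mathbf u,v);y)\le m(\mathbf u;y)/k\quad\text{for every node }v. \tag{4}$$

There are at most $n^j$ possible tuples. Hence one fixed $\mathbf u$ is chosen on an event $\mathcal E$ of null probability at least $n^{-2j}$.

For a bundle $b$ matching $\mathbf u$, let $T(b)$ be the union of its pieces that contain no entry of $\mathbf u$. Then

$$st/2\le|T(b)|\le2st,\qquad |S_b\setminus T(b)|\le2sj.$$

Let $\pi$ and $\rho_y$ be the laws of $T(b)$ when a matching bundle is drawn proportionally to $w_b$ and $m_b(y)$, respectively. For $y\in\mathcal E$, the bounds $m(\mathbf u;y)\ge3$ and $\sum_bw_b\le2Z$ give

$$\rho_y(T)\le Ze^{2Bsj}\pi(T)\Lambda'_T(y).$$

Since $Z=60k^{j+1}\le n^{3j}$ and $s\ge3\log n$, we may take $J=3Bsj$ in Lemma 5.3. A bundle matching $\mathbf u$ matches $(\mathbf u,v)$ exactly when $v\in T(b)$. Thus (4) gives $\rho_y(v\in T)\le1/k$, and we may take $\omega=2st/k$.

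Apply Lemma 5.3 with $q=\lceil4k/(st)\rceil\le5k/(st)$. Then

$$q^2\omega\le50k/(st)\le k/M,\qquad (q+1)J\le18Bk/M.$$

The resulting sets have at least $2k-k/M\ge k$ nodes. Their affinity is at least $\frac12e^{-19Bk/M}\ge e^{-\eta k}$. Each is a union of at most $qt\le5k/s$ pieces, so it can be connected using the skeleton and $15k/M\le\eta k/2$ further nodes. This contradicts Lemma 5.1. □

**Lemma 5.10.** *Let $|S|=k$. Suppose a component has at most $k^{9j/8}$ flagged keys, of which at least $k^{39j/40}$ lie in $S^j$. Then some container has at least $k^{4/5}$ nodes of $S$.*

*Proof.* Call position $i$ of a flagged key *light* if $u_i\notin W(u_1,\dots,u_{i-1})$. Along the key, $d$ decreases from at most $k^{9j/8}$ to 1. It drops by a factor greater than $k^{3/2}$ at each light position, so there are at most $3j/4$ light positions.

Suppose every container has fewer than $k^{4/5}$ nodes of $S$. Count the flagged keys in $S^j$ by choosing their light positions and then their entries in order. There are at most

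$$2^j\,k^{3j/4}\,(k^{4/5})^{j/4}=2^jk^{19j/20}$$

such keys. By (3), this is less than $k^{39j/40}$, a contradiction. □

*Proof of Theorem 5.6 for finite alphabets.* Inaccurate simulation contributes at most $2\delta$ to the risk. Assume that all estimates are accurate.

*Small anomalies.* Suppose training fails in Step 1, and let $\pi$ be proportional to the weights. Since $\sum_Sw_S\le1$, Lemma 5.4(b) gives

$$2\,\mathbb E_0\min\Big\{1,\sum_S\pi(S)\Lambda_S(X)\Big\}\ge\mathbb E_0\sum_Sm_S\ge\delta^2.$$

By (2), the left side is at most $2e^{-\epsilon k}$, which is impossible for large $k$. Training therefore succeeds, and the two errors sum to at most $3\delta$. The running time is $n^{O(k)}$.

Assume from now on that $k\ge(\log n)^{100}$.

*False alarms.* Rule (a) contributes at most $n\cdot\delta/n=\delta$.

A bundle has at most $(2st)^j\le k^{j/40}$ keys. By Lemmas 5.9 and 5.4(a) and Markov's inequality, rule (b) contributes at most

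$$n\cdot60k^{j+1}k^{j/40}k^{-9j/8}=60nk\cdot k^{-j/10}\le60k\,n^{-3}\le\delta.$$

Rule (c) checks at most $2n^{j+1}$ sets. Each is determined by $Y$ and has at most $k^{3/2}$ nodes. By Lemma 4.1, this rule contributes at most $2n^{j+1}\exp(-\beta^2k^{1/10}/2)$. This is at most $\delta$, because $j\log n=O(k^{1/50})$.

*Misses.* Fix $S\in\mathcal C_k$. If Step 2 deletes a node of $S$, the first such node has a candidate contained in $S$. Rule (a) then rejects with probability at least $1-2\delta$.

Otherwise, $S$ lies in a component $U$. If $|S\cap W_U|\ge k^{4/5}$, rule (c) rejects with probability at least $1-\delta$. In the remaining case, Lemma 4.2 and (3) give

$$z\ge\frac{k-s}{2s}-k^{4/5}\ge\frac{k}{4s}\ge t$$

disjoint pieces of $S$ that avoid $W_U$. Every $t$ of them form a candidate bundle, which is hit with probability at least $1-2\delta$. With probability at least $1-4\delta$, at least half of these bundles are hit.

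Any one key belongs to at most a fraction $(t/z)^j$ of these bundles. The number of flagged keys in $S^j$ is then at least

$$\tfrac12(z/t)^j\ge\big(k/(8st)\big)^j\ge k^{39j/40}.$$

Either rule (b) rejects, or Lemma 5.10 supplies a container with at least $k^{4/5}$ anomalous nodes. Given $Y$, its check fails with probability at most $\delta$. The miss probability is thus at most $5\delta$, and the total risk is at most $2\delta+3\delta+5\delta=1/k$.

*Running time.* Since $\ell,s=O(\log n)$ and $K$ is constant, Steps 2 and 3 take polynomial time and list polynomially many pieces. There are $n^{O(t)}=n^{O(j)}$ bundles, and each training call in Step 4 takes at most $Ze^{2Bst}+2=n^{O(j)}$ iterations. Step 5 obeys the same bound. □

## 6 CONCLUSIONS

The hardness of maximizing a connected scan statistic does not prevent us from reaching its threshold. For fixed distributions on a finite alphabet, a polynomial-time test comes within any fixed margin of that threshold on every undirected graph. More generally, under the assumptions of Theorem 5.6, exponentially small risk implies consistent detection at the same signal strength. The time needed is quasi-polynomial, and it is polynomial for anomalies of polynomial size.

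Three questions remain. Can Theorem 5.6 be made polynomial for every $k$? Can the efficient test itself have exponentially small risk? Can the hypothesis be weakened to constant risk? Our proof pays exponentially in the number of connecting nodes, so the last question needs a new way to handle the skeleton.

## APPENDIX

## A REDUCTION TO A FINITE ALPHABET

We complete the proof of Theorem 5.6. Partition the sample space into $\{\lambda\le1/R\}$, $\{\lambda>R\}$, and finitely many intermediate cells on which $\lambda$ varies by a factor of at most $1+\epsilon/4$. Make $\{\lambda>1\}$ a union of cells, and discard cells of probability zero.

Let $\bar\lambda$ be the $P$-average of $\lambda$ on each cell, and let $\bar Q$ have density $\bar\lambda$ with respect to $P$. Bounding the intermediate, upper and lower cells separately gives

$$\mathbb E_Q\Big(\frac{d\bar Q}{dQ}\Big)^2=\mathbb E_P\frac{\bar\lambda^2}{\lambda}\le1+\frac\epsilon4+\frac{\mathbb E_P\lambda^2}{R}+\frac{\mathbb E_P\lambda^{-1}}{R^2}\le e^{\epsilon/2}$$

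for a sufficiently large constant $R$.

Take a test with risk at most $e^{-\epsilon k}$. If $Q$ is replaced by $\bar Q$ on the $k$ anomalous nodes, Cauchy–Schwarz bounds its miss probability by $e^{-\epsilon k/2}e^{\epsilon k/4}=e^{-\epsilon k/4}$.

The laws $P$ and $\bar Q$ agree conditionally on each cell. We can therefore simulate this test from the cell labels alone, by sampling within each cell from $P$. The labels have the same law under $\bar Q$ as under $Q$. Hence the finite model of labels has a test with risk at most $2e^{-\epsilon k/4}\le e^{-\epsilon k/5}$. Run BundleTest on the labels with parameter $\epsilon/5$. □

Gaussian mean shifts and pairs of Poisson distributions with positive means satisfy both moment conditions.
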